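# A Sharp Unlabeled Sample Complexity for SimCLR Pre-Training in Two-Layer Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

SimCLR pre-training can make up for a shortage of labels, but how much unlabeled data it needs is not well understood. For two-layer ReLU$^q$ convolutional neural networks (CNNs) on signal-noise data, Zhang and Cao proved that pre-training followed by fine-tuning generalizes if the number $n_0$ of unlabeled samples satisfies $n_0\mathrm{SNR}^2=\tilde\Omega(1)$ and the dimension $d$ is very large. We show that, for the same algorithm with $n\le\sqrt d$ labels, generalization is governed by
$$n\,\mathrm{SNR}^2\,(k\,d\,\mathrm{SNR}^4)^{(q-2)/2},$$
where the effective sample size $k\in[1,n_0]$ is set by the length of pre-training. When this quantity is large, the training and test losses both become small. When it is small, a sufficiently wide network in sufficiently high dimension fits the labels but has constant test loss. The two bounds match up to logarithmic factors for $q\le3$, and for every $q>2$ if $n$ is polylogarithmic or the target training loss is fixed. In particular, logarithmically many unlabeled samples suffice at every signal-to-noise ratio (SNR) and dimension covered by the earlier theorem.

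## 1 Introduction

Contrastive methods such as SimCLR (Chen et al., 2020) train a network to recognize two augmented views of one input. The network is then fine-tuned on a small labeled dataset. A basic question is how many samples each of the two stages requires.

The signal-noise model of Cao et al. (2022) allows a precise study of this question. In that model, a randomly initialized two-layer CNN with activation $\max\{z,0\}^q$ needs about $\mathrm{SNR}^{-q}$ labels to reach small test loss. Zhang and Cao (2024) showed that $\tilde O(1)$ labels suffice after SimCLR pre-training on $\tilde\Omega(\mathrm{SNR}^{-2})$ unlabeled samples, provided that $d$ exceeds $n_0^4$ and a large power of $\mathrm{SNR}^{-1}$. They approximate SimCLR by a power method, and their sample size makes its leading eigenvector almost parallel to the signal.

Fine-tuning needs much less than this. A filter is useful once it responds far more strongly to the signal than to *fresh* noise, and in high dimension such a filter can be almost orthogonal to the signal. We compute this response ratio along the pre-training trajectory and show that it decides the outcome of fine-tuning. Our contributions are as follows.

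- We prove that about $\max\{1,\ d^{-1}n^{-2/(q-2)}\mathrm{SNR}^{-4(q-1)/(q-2)}\}$ unlabeled samples suffice when $n\le\sqrt d$. The result covers arbitrarily low SNR and needs only logarithmic dimension. Its loss bounds hold at every sufficiently late iteration.
- We prove a converse for the same algorithm. It also explains the role of the condition $n_0\mathrm{SNR}^2=\tilde\Omega(1)$. With polynomially small initialization, this is the point at which additional unlabeled samples begin to help.
- We analyze the SimCLR matrix when its relative eigengap vanishes, and we analyze noise memorization from filters that may be nearly collinear and extremely small. The second analysis rests on a counting argument: fitting $n$ samples can drive at most $n+1$ filters out of their initial scale.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $z_+=\max\{z,0\}$. Positive constants $c,C$ depend only on $q$ and may change between lines. The large constant $K$ also depends only on $q$ and is chosen last. We write $x\asymp y$ for $cy\le x\le Cy$, and $x=y(1\pm\theta)$ for $|x-y|\le\theta y$. Tildes in asymptotic notation hide logarithmic factors.

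## 2 Related Work

**Self-supervised Learning.** The closest work is Zhang and Cao (2024), which to our knowledge gives the best existing guarantee for this algorithm and model. We use their setting and their power-method approximation. Spectral descriptions of training from small initialization also appear in Stöger and Soltanolkotabi (2021) and Simon et al. (2023). Huang et al. (2024) study contrastive learning on signal-noise data with a different augmentation and a linear probe. Tinati and Tu (2026) and Njaradi et al. (2026) give asymptotic analyses of pre-training followed by downstream prediction in other models.

The scale $n_0\|\mu\|^4/(\sigma_p^4d)$ in our spectral analysis is familiar from spiked covariance models (Baik et al., 2005; Paul, 2007). It also arises for Gaussian mixtures, where clustering can succeed without accurate estimation of the mean (Ndaoud, 2022).

**Feature Learning Theory of Neural Networks.** Cao et al. (2022) introduced the signal-noise decomposition used below, and Kou et al. (2023) extended their analysis to ReLU networks. The harmful overfitting theorem of Cao et al. assumes isotropic initialization whose scale is not too small, so it does not apply to our pre-trained filters. Comparing polynomial growth recursions is a technique we take from Allen-Zhu and Li (2023). The sufficient condition in our Theorem 5.4 has the same form as Theorem 5.5 of Zhang and Cao (2024). We give a different proof that is uniform in time.

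## 3 Problem Setting

### 3.1 Data model

**Definition 3.1.** Fix $\mu\in\mathbb R^d\setminus\{0\}$ and let $P=I-\mu\mu^\top/\|\mu\|^2$. A sample $(x,y)\sim\mathcal D$ has a uniform label $y\in\{\pm1\}$ and two patches $x^{(1)},x^{(2)}\in\mathbb R^d$. One patch is $y\mu$, and the other is independent noise $\xi\sim N(0,\sigma_p^2P)$. We set $\mathrm{SNR}=\|\mu\|/(\sigma_p\sqrt d)$.

### 3.2 Self-supervised pre-training with SimCLR

We draw $n_0$ unlabeled inputs. Each has an augmented view with the same hidden label and fresh noise. Let $z_i$ and $\tilde z_i$ be the sums of the two patches of the $i$-th input and of its view. A linear CNN with filters $U=[u_1,\dots,u_{2m}]\in\mathbb R^{d\times2m}$ gives the similarities
$$\mathrm{sim}_i=z_i^\top UU^\top\tilde z_i,\qquad \mathrm{sim}_{i,k}=z_i^\top UU^\top z_k.$$
At temperature $\tau>0$, the loss is
$$L(U)=-\frac1{n_0}\sum_{i=1}^{n_0}\log\frac{e^{\mathrm{sim}_i/\tau}}{e^{\mathrm{sim}_i/\tau}+\sum_{k\ne i}e^{\mathrm{sim}_{i,k}/\tau}}.$$
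The entries of $U^{(0)}$ are independent $N(0,\sigma_0^2)$ variables. We run $T_0$ steps of gradient descent with learning rate $\eta$.

### 3.3 Supervised fine-tuning

The filters receive signs $j_r\in\{\pm1\}$, with $m$ of each sign, independently of everything else. With $\sigma(z)=z_+^q$ and $q>2$, the network is
$$f(W,x)=\frac1m\sum_{r=1}^{2m}j_r\big[\sigma(\langle w_r,x^{(1)}\rangle)+\sigma(\langle w_r,x^{(2)}\rangle)\big].$$
We draw $n$ new labeled samples $(x_i,y_i)$, with noise patches $\xi_i$. For $\ell(z)=\log(1+e^{-z})$, let
$$L_S(W)=\frac1n\sum_{i=1}^n\ell(y_if(W,x_i)),\qquad L_{\mathcal D}(W)=\mathbb E\,\ell(yf(W,x)).$$
Fine-tuning is gradient descent on $L_S$ with learning rate $\eta$, started at $W^{(0)}=U^{(T_0)}$.

## 4 Main Results

Fix $\delta\in(0,1/2)$, and put $Q=dmnn_0(\mathrm{SNR}+\mathrm{SNR}^{-1})/\delta$ and $\iota=\log Q$. We measure the length of pre-training on two scales:
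$$\phi=\frac{\eta T_0}{\tau}\|\mu\|^2,\qquad \Phi=\frac{\eta T_0}{\tau}\Big(\|\mu\|^2+\sigma_p^2\frac d{n_0}+\sigma_p^2\sqrt{\frac d{n_0}}\Big).$$

**Condition 4.1.**

1. The sizes satisfy $n_0,n,m\ge K\log(2/\delta)$ and $d\ge K\iota$.
2. The learning rate satisfies $\eta\le K^{-1}\min\{1,\tau\}/(\|\mu\|^2+\sigma_p^2d)$.
3. The initialization satisfies $\sigma_0\sigma_p\le\min\{1,\sqrt\tau\}\,(Qe^\Phi)^{-K}$.

The last item keeps the weights small during pre-training. It allows polynomially small initialization when $\Phi=O(\iota)$. Both of our theorems are stated in terms of
$$\Lambda(k)=\min\{n,\sqrt d\}\cdot\mathrm{SNR}^2\cdot(k\,d\,\mathrm{SNR}^4)^{(q-2)/2}.$$

**Theorem 4.2 (signal learning).** Suppose that Condition 4.1 holds, $\Phi\ge9\iota$, and
$$\Lambda(\min\{n_0,e^\phi\})\ge\iota^K.$$
Then, with probability at least $1-\delta$:

1. For every $\epsilon>0$, we have $L_S(W^{(t)})\le\epsilon$ at all $t\ge \dfrac{Km}{\eta\|\mu\|^2}\big[(\sigma_0\|\mu\|)^{-(q-2)}+\epsilon^{-1}\big]$.
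2. At all $t\ge0$, we have $L_{\mathcal D}(W^{(t)})\le6L_S(W^{(t)})+\exp(-d^2n^2)$.

**Theorem 4.3 (noise memorization).** Suppose that Condition 4.1 holds, $m\ge Kn$, $d\ge(m\iota)^K$ and $\sigma_0\sigma_p\ge e^{-d}$. Let $\epsilon\in[1/d,1/2]$, and suppose that
$$\Lambda(\min\{n_0,e^{K\phi}\})\le\iota^{-K}\max\{\epsilon,1/n\}^{(q-3)_+}.$$
Then, with probability at least $0.99-\delta$, there is an iteration $T$ such that:

1. The training loss satisfies $L_S(W^{(T)})\le\epsilon$.
2. The test loss satisfies $L_{\mathcal D}(W^{(t)})\ge0.68$ at all $t\le T$.

If $\epsilon\le1/n$, the second conclusion holds for a further $e^d/(\eta\sigma_p^2)$ iterations.

For comparison, we restate the previous guarantee.

**Theorem 4.4 (Zhang and Cao, 2024, Theorem 4.2).** Suppose that $n,m=\tilde\Omega(1)$, $n_0=\tilde\Omega(\max\{\mathrm{SNR}^{-2},1\})$, and
$$d=\tilde\Omega\big((n\,\mathrm{SNR}^q)^{-6/(q-2)}\max\{n_0^{-1},\mathrm{SNR}^{-2}\}+n_0^4\big).$$
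For suitably small $\sigma_0,\eta$ and suitable $T_0$, some fine-tuning iterate has $L_S\le\epsilon$ and $L_{\mathcal D}\le6\epsilon+\exp(-\tilde\Omega(n^2))$.

These hypotheses already imply $\Lambda(1)=\tilde\Omega(1)$. For $n\le\sqrt d$, we have
$$\Lambda(1)^{2/(q-2)}=(n\,\mathrm{SNR}^q)^{2/(q-2)}\,d\,\mathrm{SNR}^2.$$
If $n\,\mathrm{SNR}^q\le1$, the dimension condition makes this $\tilde\Omega(1)$. Otherwise $\mathrm{SNR}^2\ge1/n$, and it is at least $\sqrt d$. For $n>\sqrt d$, the inequalities $d\ge n_0^4\ge\mathrm{SNR}^{-8}$ give $\Lambda(1)\ge d^{1/4}$. Thus, for every $(d,n,\mathrm{SNR})$ covered by Theorem 4.4, **$O(\log(1/\delta))$ unlabeled samples suffice**, with $\Phi\asymp\iota$ and polynomially small initialization.

To describe the remaining range, let $n\le\sqrt d$ and write
$$\Lambda(k)=(k/n_\star)^{(q-2)/2},\qquad n_\star=d^{-1}n^{-2/(q-2)}\mathrm{SNR}^{-4(q-1)/(q-2)}.$$
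Assume the side conditions of Theorem 4.3, and assume that $q\le3$ or $\min\{n,1/\epsilon\}=\tilde O(1)$. When $n_\star$ exceeds a sufficiently large polylogarithm, the two theorems give the following conclusions within Condition 4.1.

- The unlabeled sample complexity is $\tilde\Theta(n_\star)$. It is attained with $\phi\asymp\iota$, in which case $\Phi\asymp\iota\,(1+n_0^{-1}\mathrm{SNR}^{-2})$.
- If we also require $\sigma_0\sigma_p\ge Q^{-O(1)}$, it is $\tilde\Theta(\max\{n_\star,\mathrm{SNR}^{-2}\})$. Condition 4.1 then forces $\Phi=O(\iota)$, so $\phi\le n_0\mathrm{SNR}^2\Phi=O(1)$ whenever $n_0\mathrm{SNR}^2\le1/\iota$.

The table gives the unlabeled sample sizes, up to logarithms, for $q=3$, $\mathrm{SNR}=d^{-b}$ and polylogarithmic $n,m$ with $m\ge Kn$. The last two columns are both necessary and sufficient.

| Range | Theorem 4.4 | Polynomially small $\sigma_0$ | Exponentially small $\sigma_0$ allowed |
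|---|---|---|---|
| $0<b<1/20$ | $d^{2b}$ | $1$ | $1$ |
| $1/20<b<1/8$ | not covered | $1$ | $1$ |
| $1/8<b<1/6$ | not covered | $d^{2b}$ | $d^{8b-1}$ |
| $b\ge1/6$ | not covered | $d^{8b-1}$ | $d^{8b-1}$ |

**Remark 4.5.** Theorem 4.3 concerns this algorithm with small pre-training weights. It is not an information-theoretic lower bound. For $q>3$, a factor $\min\{n,1/\epsilon\}^{q-3}$ separates our two conditions on $\Lambda$. We have not optimized $K$, so our polynomial bound on $\sigma_0$ can be stricter than that of Zhang and Cao. When $\sigma_0$ is exponentially small, our bound on the fine-tuning time is exponentially large.

## 5 Proof Sketch

This section states the intermediate results and derives the main theorems from them. The appendices contain their full proofs.

We may assume $\sigma_p=1$, by dividing the inputs by $\sigma_p$ and multiplying the weights by $\sigma_p$ and $\eta$ by $\sigma_p^2$. Write
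$$N=n_0,\quad p=q-2,\quad s=\|\mu\|^2,\quad \kappa=\frac{Ns^2}d,\quad \alpha=\frac\eta\tau,\quad \bar\lambda=s+\frac dN+\sqrt{\frac dN}.$$
Then $\phi=\alpha sT_0$, $\Phi=\alpha\bar\lambda T_0$ and $s^2/d=d\,\mathrm{SNR}^4$. Condition 4.1 is assumed throughout. We work on an event $\mathcal E$ of probability at least $1-\delta$, defined in Lemma B.2.

**SimCLR as a power method.** Define
$$H=\frac1{N^2}\sum_i\sum_{k\ne i}\big(z_i\tilde z_i^\top+\tilde z_iz_i^\top-z_iz_k^\top-z_kz_i^\top\big),\qquad M=(I+\alpha H)^{T_0}.$$
The following version of Zhang and Cao's approximation has small relative error in every direction.

**Lemma 5.1.** We have $\|M\|,\|M^{-1}\|\le e^{C\Phi}$ and $\|M\mu\|\ge\|\mu\|$. For every $r$ and every $x\in\mathbb R^d$,
$$|\langle w_r^{(0)}-Mu_r^{(0)},x\rangle|\le Q^{-3}\sigma_0\|Mx\|.$$

**Spectral analysis with a vanishing relative gap.** When $Ns\ll d$, the noise creates about $N$ eigenvalues near $d/N$, which is much larger than the signal strength $s$. Their spread is only $O(\sqrt{d/N})$, so the signal can still separate from them.

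**Lemma 5.2.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, with orthonormal eigenvectors $v_k$. If $\kappa$ exceeds a sufficiently large absolute constant, then
$$\lambda_1\ge\bar\lambda,\qquad \lambda_1-\lambda_2\ge s,\qquad \langle v_1,\mu\rangle^2\ge c\kappa\|Pv_1\|^2.$$

**The response ratio after pre-training.** The Gaussian filter $Mu_r^{(0)}$ has root mean square response $\sigma_0\|M\mu\|$ to the signal and $\sigma_0\|MP\|_F$ to fresh noise. Their ratio is
$$R=\|M\mu\|/\|MP\|_F.$$

**Theorem 5.3.** For every $T_0$,
$$R^2\le C\Big(1+\frac{s^2}d\min\{N,e^{C\phi}\}\Big).$$
If $\kappa$ is as in Lemma 5.2 and $\Phi\ge9\iota$, then also
$$R^2\ge c\,\frac{s^2}d\min\{N,e^\phi\}.$$

The factor $s^2/d$ appears as soon as the filters concentrate in the span of the unlabeled data. The further factor $N$ appears only after the leading eigenvector has separated.

**Analysis of supervised fine-tuning.** The ratio $R$ determines whether fine-tuning learns the signal or memorizes the noise.

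**Theorem 5.4.** If $\min\{n,\sqrt d\}\,\mathrm{SNR}^2R^p\ge\iota^{K/2}$, then both conclusions of Theorem 4.2 hold.

**Theorem 5.5.** Let $m,d,\sigma_0,\epsilon$ be as in Theorem 4.3. Outside a further event of probability at most $0.01$, the conclusions of Theorem 4.3 hold whenever
$$n\,\mathrm{SNR}^2R^p\le\iota^{-K/4}\max\{\epsilon,1/n\}^{(p-1)_+}.$$

The main difficulty lies in Theorem 5.5. Once a filter memorizes one sample, its responses to the other samples change by about $d^{-1/2}$. This can be far larger than their initial values, so the filter may become inactive on them. A sample that is never memorized would keep driving the signal upward. We show that at most $n+1$ filters leave the initial scale, so enough remain to fit the other samples.

*Proof of Theorem 4.2.* Since $\Lambda(N)\le\kappa^{(p+1)/2}$, the hypothesis makes $\kappa$ large. Theorem 5.3 gives
$$\min\{n,\sqrt d\}\,\mathrm{SNR}^2R^p\ge c\,\Lambda(\min\{N,e^\phi\})\ge\iota^{K/2}.$$
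Now apply Theorem 5.4. ∎

*Proof of Theorem 4.3.* Here $n\le\sqrt d$. Put $k=\min\{N,e^{K\phi}\}$. Theorem 5.3 gives $n\,\mathrm{SNR}^2R^p\le C(n\,\mathrm{SNR}^2+\Lambda(k))$. If $s^2\ge d$, then $n\,\mathrm{SNR}^2\le\Lambda(k)$. Otherwise $n\,\mathrm{SNR}^2\le n/\sqrt d\le\iota^{-K/2}n^{-q}$. In both cases Theorem 5.5 applies. ∎

## 6 Conclusion

We have determined how labeled data, unlabeled data and pre-training time combine in SimCLR followed by fine-tuning on the signal-noise model. Pre-training can help long before it estimates the signal direction accurately, and logarithmically many unlabeled samples are often enough. Two questions remain open: whether the lower bound holds for widths $m\ll n$, and whether the gap in Remark 4.5 can be closed for $q>3$.

## Appendix A. Proofs for SimCLR Pre-Training

Besides Hoeffding's inequality, we use two standard facts.

- **(F1)** Let $k\ge l$. With probability at least $1-2e^{-t^2/2}$, all singular values of a $k\times l$ standard Gaussian matrix lie in $[\sqrt k-\sqrt l-t,\ \sqrt k+\sqrt l+t]$ (Vershynin, 2010, Corollary 5.35).
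- **(F2)** Let $g$ be a standard Gaussian vector and $D$ a symmetric matrix. With probability at least $1-2e^{-t}$, we have $|g^\top Dg-\operatorname{tr}D|\le C(\sqrt t\,\|D\|_F+t\|D\|)$ (Rudelson and Vershynin, 2013, Theorem 1.1).

### A.1 Preliminary estimates

Let $y\in\{\pm1\}^N$ contain the hidden labels, let $\bar y$ be their mean, and put $b=(y;y)\in\mathbb R^{2N}$. Write
$$X=[z_1,\dots,z_N,\tilde z_1,\dots,\tilde z_N]=\mu b^\top+E.$$
The columns of $E$ are independent $N(0,P)$ vectors, and $X^\top X=sbb^\top+E^\top E$. Expanding the definition of $H$ gives
$$H=XBX^\top,\qquad B=\frac1{N^2}\begin{pmatrix}2(I-\mathbf 1\mathbf 1^\top)&(N-1)I\\(N-1)I&0\end{pmatrix}.$$
On the span of $(x;0)$ and $(0;x)$, the matrix $B$ acts as
$$\frac1{N^2}\begin{pmatrix}2&N-1\\N-1&0\end{pmatrix}\ \text{ if }x\perp\mathbf 1,\qquad \frac{N-1}{N^2}\begin{pmatrix}-2&1\\1&0\end{pmatrix}\ \text{ if }x=\mathbf 1.$$
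Hence $\operatorname{tr}B=0$, and all singular values of $B$ lie in $[1/(3N),3/N]$. Its largest eigenvalue is
$$\beta=\big(1+\sqrt{1+(N-1)^2}\big)/N^2\ge1/N,$$
with multiplicity $N-1$.

Let $(e_1,e_2)$ be the positive unit eigenvector of the first $2\times2$ matrix. It tends to $(1,1)/\sqrt2$ as $N\to\infty$. Put $\hat y=(y-\bar y\mathbf 1)/\|y-\bar y\mathbf 1\|$ and $a=(e_1\hat y;e_2\hat y)$. Then $\|a\|=1$ and $Ba=\beta a$. If $|\bar y|\le0.01$, then
$$\langle a,b\rangle^2=(e_1+e_2)^2N(1-\bar y^2)\ge1.99N,\qquad \|(I-aa^\top)b\|^2\le0.01N.\tag{1}$$
Finally, let $H_0=EBE^\top=PHP$.

**Lemma A.1.** With probability at least $1-\delta/2$, the following hold.

- (a) $|\bar y|\le0.01$, $\|U^{(0)}\|\le\sigma_0Q$, and $\|z_i\|,\|\tilde z_i\|\le Q$ for all $i$.
- (b) $\|EBb\|^2\asymp d/N$, $\|Ea\|^2\ge d-C\sqrt{dN}$, and $\|(I-aa^\top)E^\top Ea\|^2\le CdN$.
- (c) $\|H_0\|\le C(d/N+\sqrt{d/N})$ and $\lambda_{\max}(H_0)\le\beta d+C\sqrt{d/N}$.
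- (d) If $N\le d/100$, every eigenvalue of $E^\top E$ is at least $d/4$ and is within $C\sqrt{dN}$ of $d$.

In particular, $\|H\|\le C\bar\lambda$ and $\alpha\|H\|\le1/2$.

*Proof.* Part (a) follows from Hoeffding's inequality, (F2) and $s+2d\le Q^2$. Now condition on $y$.

For fixed $x$, we have $\|Ex\|^2\sim\|x\|^2\chi^2_{d-1}$, and we know that $\|Bb\|^2\asymp1/N$. The matrix $E(I-aa^\top)$ is independent of $Ea$. So, given $Ea$, the last quantity in (b) has law $\|Ea\|^2\chi^2_{2N-1}$. Thus (F2) gives (b).

For a fixed unit vector $x$, we have $E^\top x\sim N(0,\|Px\|^2I)$. Apply (F2) to $x^\top H_0x$ with $t=Cd$, using $\operatorname{tr}B=0$. A union bound over a $1/4$-net of the sphere of size at most $9^d$ gives the first bound in (c). This implies the second bound when $N>d$. When $N\le d$, use $\lambda_{\max}(H_0)\le\beta\|E\|^2$ and (F1) with $t=\sqrt N$. The same application of (F1) gives (d).

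The total failure probability is at most $Ce^{-cN}+CNe^{-cd}\le\delta/2$. Finally, $\|H\|\le s|b^\top Bb|+2\sqrt s\,\|EBb\|+\|H_0\|\le C\bar\lambda$, and Condition 4.1 gives $\alpha\|H\|\le1/2$. ∎

### A.2 Proof of Lemma 5.1

Choose $C_0\ge1$ with $\|H\|\le C_0\bar\lambda$, and let $G=e^{C_0\Phi}$. Since $\alpha\|H\|\le1/2$, we have $\|M\|\le G$ and $\|M^{-1}\|\le G^2$. Also $\mu^\top H\mu=2s^2(1-\bar y^2)\ge0$. Jensen's inequality for $\lambda\mapsto(1+\alpha\lambda)^{2T_0}$ then gives $\|M\mu\|\ge\|\mu\|$.

Let $\pi_{ik}$ be the softmax weight of $\mathrm{sim}_{i,k}$ in the $i$-th term of $L$. Differentiation gives $U^{(t+1)}=(I+\alpha H(U^{(t)}))U^{(t)}$, where
$$H(U)=\frac1N\sum_i\sum_{k\ne i}\pi_{ik}\big(z_i\tilde z_i^\top+\tilde z_iz_i^\top-z_iz_k^\top-z_kz_i^\top\big).$$
Every logit is bounded in absolute value by $x=Q^2\|U\|^2/\tau$. If $x\le1/2$, then $|N\pi_{ik}-1|\le e^{2x}-1\le4x$, and so $\|H(U)-H\|\le16Q^2x$.

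We show by induction that $\|U^{(t)}\|\le e^{2C_0\alpha\bar\lambda t}\sigma_0Q$ for $t\le T_0$. If this holds at time $t$, Condition 4.1 gives $x\le1/2$ and
$$\|H(U^{(t)})-H\|\le16G^4Q^6\sigma_0^2/\tau\le1/Q\le\bar\lambda.$$
This proves the bound at time $t+1$.

Next, expand
$$U^{(T_0)}-MU^{(0)}=\alpha\sum_{t<T_0}(I+\alpha H)^{T_0-1-t}\big(H(U^{(t)})-H\big)U^{(t)}.$$
Since $\alpha T_0=\Phi/\bar\lambda\le QG$, the norm of this sum is at most $16G^8Q^8\sigma_0^3/\tau\le Q^{-3}G^{-2}\sigma_0$. Together with $\|M^{-1}\|\le G^2$, this proves the lemma. ∎

### A.3 Proof of Lemma 5.2

Consider the test vector $x=Xa$. We have $\|x\|^2=s\langle a,b\rangle^2+\|Ea\|^2$ and $X^\top x=\|x\|^2a+a'$, where
$$a'=s\langle a,b\rangle(I-aa^\top)b+(I-aa^\top)E^\top Ea$$
is orthogonal to $a$. By (1) and Lemma A.1(b), $\|a'\|^2/\|x\|^2\le0.02Ns+Cd/s$. Since $a$ is an eigenvector of $B$,
$$\lambda_1\ge\frac{x^\top Hx}{\|x\|^2}\ge\beta\|x\|^2-\frac3N\frac{\|a'\|^2}{\|x\|^2}\ge\beta d+1.93s-C\sqrt{\frac dN}-\frac{Cd}{Ns}.$$
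Note that $\sqrt{d/N}=s/\sqrt\kappa$ and $d/(Ns)=s/\kappa$. For large $\kappa$ we obtain
$$\lambda_1\ge\beta d+1.5s\ge\bar\lambda,\qquad \lambda_{\max}(H_0)\le\beta d+0.5s.$$
The min-max principle on $\mu^\perp$ gives $\lambda_2\le\lambda_{\max}(H_0)$, which proves the gap.

Applying $P$ to $Hv_k=\lambda_kv_k$ gives, for every $k$ and every value of $\kappa$,
$$(\lambda_kI-H_0)Pv_k=\langle v_k,\mu\rangle EBb.\tag{2}$$
For $k=1$ and large $\kappa$, this yields $s^2\|Pv_1\|^2\le C\langle v_1,\mu\rangle^2d/N$, which is the last claim. ∎

### A.4 Proof of Theorem 5.3

With $M_k=(1+\alpha\lambda_k)^{T_0}$, we have
$$R^2=\frac{\sum_kM_k^2\langle v_k,\mu\rangle^2}{\sum_kM_k^2\|Pv_k\|^2}.\tag{3}$$

**Lower bound.** Lemma 5.2 and $\alpha\lambda_1\le1/2$ give $M_2^2/M_1^2\le e^{-\phi}$ and $M_1^2\ge e^\Phi$. From $1=\langle v_1,\mu\rangle^2/s+\|Pv_1\|^2$, we also get
$$\langle v_1,\mu\rangle^{-2}\le1/s+C/\kappa\le C(1+Ns/d)/\kappa.$$
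Since $H$ has rank at most $2N$, the denominator of (3) is at most $M_1^2\|Pv_1\|^2+2NM_2^2+d$. Therefore
$$R^{-2}\le\frac C\kappa\Big[1+(1+Ns/d)\big(Ne^{-\phi}+de^{-\Phi}\big)\Big].$$
We have $1+Ns/d\le Q^2$ and $\Phi\ge9\iota$, so the term containing $e^{-\Phi}$ is at most $1$. If $Ns\le d$, the bracket is at most $C\max\{1,Ne^{-\phi}\}$. If $Ns>d$, then $\phi\ge\Phi/3\ge3\iota$, and the bracket is at most $3$. Both cases give the claim.

**Upper bound for $N\le d/100$.** For $v=Xx$, Lemma A.1(d) gives
$$\langle v,\mu\rangle^2=s^2\langle b,x\rangle^2\le2Ns^2\|x\|^2\le8\kappa\|Ex\|^2=8\kappa\|Pv\|^2.\tag{4}$$
Every eigenvector with nonzero eigenvalue has this form. The kernel of $H$ contributes at most $s$ to the numerator of (3), and at least $d-2N-1\ge d/2$ to the denominator. Hence $R^2\le2s/d+8\kappa\le C(1+\kappa)$. This suffices when $\kappa<1$.

If $\kappa\ge1$, then $\sqrt{d/N}\le s$, and $\lambda_1\le\beta\|X\|^2\le\beta d+Cs$. Consider the vectors $v$ in the range of $X$ for which $X^\top v$ lies in the top eigenspace of $B$. They form a space of dimension $N-1$, on which
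$$v^\top Hv=\beta\|X^\top v\|^2\ge(\beta d-Cs)\|v\|^2.$$
Thus $\lambda_1-\lambda_{N-1}\le Cs$, and $M_1/M_{N-1}\le e^{C\phi}$.

By (4), the projection of $\mu$ onto the range of $X$ has squared norm at most $8\kappa$. So the numerator of (3) is at most $s+8\kappa M_1^2$. The denominator is at least $\max\{d/2,(N-2)M_{N-1}^2\}$. This gives $R^2\le C(1+(s^2/d)e^{C\phi})$.

**Upper bound for $N>d/100$.** By (2), $|\langle v_k,\mu\rangle|\,\|EBb\|\le2\|H\|\,\|Pv_k\|$ for every $k$. Hence $R^2\le C\bar\lambda^2N/d\le C(1+\kappa)$, which again suffices when $\kappa<1$. If $\kappa\ge1$, then $\Phi\le12\phi$, and
$$R^2\le\frac{s\|M\|^2\|M^{-1}\|^2}{d-1}\le\frac{2s}de^{C\phi}\le1+\frac{s^2}de^{2C\phi}.\qquad∎$$

## Appendix B. Proofs for Supervised Fine-Tuning

### B.1 Preliminary estimates

**Lemma B.1.** Let $x_0,\dots,x_T>0$ and $\omega_t\ge0$.

- (i) If $x_{t+1}\le x_t+\omega_tx_t^{p+1}$ for all $t<T$, then $x_0^{-p}\le x_T^{-p}+p\sum_{t<T}\omega_t$.
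- (ii) If $x_{t+1}\ge x_t+\omega_tx_t^{p+1}$ and $\omega_tx_t^p\le\vartheta$ for all $t<T$, then $p\sum_{t<T}\omega_t\le(1+\vartheta)^{p+1}x_0^{-p}$.

*Proof.* For $z\ge0$ we have $(1+z)^{-p}\ge1-pz$. For $0\le z\le\vartheta$ we have $(1+z)^{-p}\le1-pz(1+\vartheta)^{-p-1}$. Apply these with $z=\omega_tx_t^p$, and sum the resulting bounds on $x_t^{-p}-x_{t+1}^{-p}$. ∎

From now on, a superscript $t$ denotes the fine-tuning iteration. Let $g(z)=1/(1+e^z)$, and set
$$g_i^t=g(y_if(W^{(t)},x_i)),\qquad \gamma_r^t=j_r\langle w_r^t,\mu\rangle,\qquad a_{r,i}^t=\langle w_r^t,\xi_i\rangle.$$
Gradient descent takes the form
$$\gamma_r^{t+1}=\gamma_r^t+\frac{\eta qs}{nm}\sum_ig_i^t\,(y_ij_r\gamma_r^t)_+^{q-1},\tag{5}$$
$$Pw_r^{t+1}=Pw_r^t+\frac{\eta q}{nm}\sum_ij_ry_i\,g_i^t\,(a_{r,i}^t)_+^{q-1}\xi_i.\tag{6}$$
Put $\nu=\sigma_0\|MP\|_F$ and $\nu_i=\sigma_0\|M\xi_i\|$. Note that $R\nu=\sigma_0\|M\mu\|\ge\sigma_0\|\mu\|$.

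**Lemma B.2.** Let $a_*=C\nu\iota$ and $\gamma_*=CR\nu\sqrt\iota$, with $C$ sufficiently large. There is an event $\mathcal E$ of probability at least $1-\delta$ on which Lemma A.1 and the following statements hold.

- (a) Each class has at least $n/4$ labeled samples, and $|\langle\xi_i,\xi_k\rangle-d\,\mathbf 1_{\{i=k\}}|\le C\sqrt{d\iota}$ for all $i,k$.
- (b) For all $r,i$, we have $\|Pw_r^0\|\le a_*$, $|a_{r,i}^0|\le a_*$ and $|\gamma_r^0|\le\gamma_*$. Moreover, $a_*,\gamma_*\le Q^{-K/2}$.
- (c) For each sign $j$, some filter with $j_r=j$ has $\gamma_r^0\ge R\nu/2$.

*Proof.* Part (a) follows from Hoeffding's inequality and (F2). Condition on the unlabeled data and the signs. The vectors $\hat w_r=Mu_r^{(0)}$ are then independent $N(0,\sigma_0^2M^2)$ vectors, independent of the labeled data.

Both $\nu_i^2$ and $\|P\hat w_r\|^2$ are nonnegative Gaussian quadratic forms with mean $\nu^2$. By (F2) and a union bound, all of them are at most $C\nu^2\iota$. Gaussian tails give $|\langle\hat w_r,\xi_i\rangle|\le C\nu_i\sqrt\iota$ and $|\langle\hat w_r,\mu\rangle|\le CR\nu\sqrt\iota$. Each filter has $j_r\langle\hat w_r,\mu\rangle\ge R\nu$ with probability at least $0.15$. So both signs have such a filter except with probability $2(0.85)^m$.

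These estimates fail with total probability at most $\delta/2$. On the event of Lemma A.1, Lemma 5.1 transfers them to $w_r^0$. Finally, $\nu$ and $R\nu$ are at most $\sigma_0Qe^{C\Phi}\le Q^{1-K}$. ∎

### B.2 Proof of Theorem 5.4

For $j=\pm1$, define
$$\omega_j^t=\frac{\eta qs}{nm}\sum_{i:y_i=j}g_i^t,\qquad \Gamma_j^t=\frac1m\sum_{r:j_r=j}\sigma(\gamma_r^t)-\frac1m\sum_{r:j_r=-j}\sigma(-\gamma_r^t).$$
Here $\omega_j^t\le1$, and $\Gamma_j^t$ is the signal's contribution to the margin of class $j$. By (5), a positive $\gamma_r^t$ increases by $\omega_{j_r}^t(\gamma_r^t)^{q-1}$. A nonpositive one is nondecreasing and stays in $[\gamma_r^0,0]\subset[-1,0]$. Thus $\Gamma_j^t$ is nondecreasing, and $\Gamma_j^t\ge\sigma(\gamma_r^t)/m-1$ whenever $j_r=j$.

**The noise stays small for all time.** We prove by induction that $|a_{r,i}^t|\le2a_*$. Suppose that this holds for all $t\le T$. At these times,
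$$|y_if(W^{(t)},x_i)-\Gamma_{y_i}^t|\le1/2.\tag{7}$$
Since $\log g$ is $1$-Lipschitz, we get $g_i^t\asymp g(\Gamma_{y_i}^t)$ and $\omega_j^t\asymp(\eta s/m)\,g(\Gamma_j^t)$. For any positive $x=\gamma_r^t$ with $j_r=j$, it follows that
$$\omega_j^tx^p\le C\frac{\eta s}mx^pe^{-x^q/m}\le C\eta s\le1.$$
Apply Lemma B.1(ii) to the filters in Lemma B.2(c). This gives, for both signs,
$$\sum_{t\le T}g(\Gamma_j^t)\le\frac{Cm}{\eta s(R\nu)^p}.\tag{8}$$
Also $\sum_k|\langle\xi_k,\xi_i\rangle|\le C(d+n\sqrt{d\iota})$. By (6) and (8),
$$|a_{r,i}^{T+1}-a_{r,i}^0|\le\frac{Ca_*^{p+1}(d+n\sqrt{d\iota})}{ns(R\nu)^p}\le a_*\cdot\frac{C\iota^{p+1/2}}{\min\{n,\sqrt d\}\,\mathrm{SNR}^2R^p}\le a_*.$$
This closes the induction. The same calculation, using $\sum_k\|\xi_k\|\le2n\sqrt d$, gives $\|Pw_r^t\|\le2a_*\le Q^{-2}$ for all $t$.

**Training loss.** By (8) and monotonicity, there is a time $T_1\le Cm/(\eta s(R\nu)^p)$ at which $g(\Gamma_j^{T_1})\le1/4$ for both $j$. Then $\Gamma_j^{T_1}>1$, so each sign has a filter with $\gamma_r^{T_1}\ge1$. Applying Lemma B.1(ii) from time $T_1$ gives
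$$(t-T_1)\,g(\Gamma_j^t)\le Cm/(\eta s).$$
By (7) and the inequality $\ell(z)\le2g(z)$ for $z\ge0$, we obtain $L_S(W^{(t)})\le Cm/(\eta s(t-T_1))$ for $t>T_1$. Since $R\nu\ge\sigma_0\|\mu\|$, this proves the first conclusion.

**Test loss.** Both $\ell$ and $\log\ell$ are $1$-Lipschitz. By (7) and Lemma B.2(a),
$$L_S(W^{(t)})\ge\frac{\ell(\Gamma_{+1}^t)+\ell(\Gamma_{-1}^t)}{4\sqrt e}.$$
For a test point with noise $\xi$, let $Z=m^{-1}\sum_{r:j_r=-y}\sigma(\langle w_r^t,\xi\rangle)$. Its loss is at most
$$\ell(\Gamma_y^t-Z)\le\sqrt e\,\ell(\Gamma_y^t)+(Z-1/2)_+.$$
Let $G\sim N(0,1)$. Convexity and $\|Pw_r^t\|\le Q^{-2}$ give
$$\mathbb E(Z-1/2)_+\le\mathbb E\big[|G|^q\mathbf 1_{\{|G|>Q^2/2\}}\big]\le e^{-Q^2}.$$
Therefore $L_{\mathcal D}\le2e\,L_S+e^{-Q^2}$. The second conclusion follows because $2e<6$ and $Q\ge dn$. ∎

### B.3 Proof of Theorem 5.5

Put $\zeta=10^{-4}\max\{\epsilon,1/n\}$. Call sample $i$ *regular* if $\nu_i\ge\zeta\nu$.

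**Lemma B.3.** On $\mathcal E$, outside an event of probability at most $0.01$, the following hold.

- (a) For each $i$, at least $n+2$ filters have $j_r=y_i$ and $a_{r,i}^0\ge\nu_i/2$.
- (b) For all $r\ne r'$ and all $i,k$, we have $\big|\log|a_{r,i}^0|-\log|a_{r',k}^0|\big|\ge10^{-4}(mn)^{-2}$.
- (c) At most $\epsilon n/4$ samples are not regular, and $\sum_i\max\{\nu_i,\zeta\nu\}^{-p}\le Cn\iota\,\nu^{-p}\zeta^{-(p-1)_+}$.

*Proof.* Given all the data and the signs, the variables $\hat a_{r,i}=\langle Mu_r^{(0)},\xi_i\rangle\sim N(0,\nu_i^2)$ are independent across $r$. On $\mathcal E$, Lemma 5.1 gives $|a_{r,i}^0-\hat a_{r,i}|\le Q^{-3}\nu_i$. Since $\mathbb P(\hat a_{r,i}\ge\nu_i)\ge0.15$ and $m\ge Kn$, part (a) fails with probability at most $ne^{-cm}\le10^{-3}$.

For $G\sim N(0,1)$, the density of $\log|G|$ is at most $1/2$. A union bound therefore gives (b) for the $\hat a_{r,i}$, with twice the stated separation, except with probability $8\cdot10^{-4}$. Except with probability $2\cdot10^{-4}$, we also have $|\hat a_{r,i}|\ge10^{-4}\nu_i/(mn)$ for all $r,i$. Then $|a_{r,i}^0/\hat a_{r,i}-1|\le10^4mnQ^{-3}$, and (b) follows because $Q\ge dmn$.

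For (c), condition on the unlabeled data. Then $\nu_i^2/\nu^2=\sum_k\pi_kG_k^2$, where the $G_k$ are independent standard Gaussians and the weights $\pi_k\ge0$ sum to one. For $x>0$, the exponential Markov inequality gives
$$\mathbb P(\nu_i\le x\nu)\le\sqrt e\prod_k(1+\pi_k/x^2)^{-1/2}\le2x.$$
By Markov's inequality, fewer than $\max\{\epsilon n,1\}/4$ samples are irregular, except with probability $8\cdot10^{-4}$. This count is an integer, so it is at most $\epsilon n/4$. Finally,
$$\mathbb E\max\{\nu_i/\nu,\zeta\}^{-p}\le1+2p\int_\zeta^1x^{-p}\,dx\le C\iota\,\zeta^{-(p-1)_+}.$$
One more use of Markov's inequality, with failure probability $10^{-3}$, proves (c). ∎

The rest of the argument is deterministic. Define
$$h=\frac{\eta qd}{nm},\quad \theta=\frac{c_1}{(mn)^2},\quad A=a_*\theta^{-1/p},\quad D=(C_1md)^{1/q},\quad \chi=Cn\sqrt{\iota/d},\quad T_*=\Big\lceil\frac{8^{p+2}}{ph(\zeta\nu)^p}\Big\rceil.$$
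We choose $C_1$ large, then $c_1$ small, and then $K$ large. The generic constants below do not depend on $c_1$. Since $q>2$, $d\ge(m\iota)^K$, $m\ge Kn$ and $a_*,\gamma_*\le Q^{-K/2}$, we have
$$\chi D\le\theta^2,\quad \chi A\le\theta\zeta\nu,\quad 8a_*\le A\le\theta^2,\quad (3A)^p\le\theta,\quad \gamma_*\le\theta^2,\quad (\nu/\theta)^p\le d^{-2}.\tag{9}$$

Following Cao et al. (2022), we use (6) to write
$$Pw_r^t=Pw_r^0+\sum_ij_ry_i\,\rho_{r,i}^t\,\xi_i/\|\xi_i\|^2.$$
Here $\rho_{r,i}^0=0$ and
$$\rho_{r,i}^{t+1}=\rho_{r,i}^t+\omega_i^t(a_{r,i}^t)_+^{q-1},\qquad \omega_i^t=\frac{\eta q\|\xi_i\|^2}{nm}g_i^t\le2h\le1.$$
These coefficients are nondecreasing. With $\bar\rho_r^t=\max_i\rho_{r,i}^t$, Lemma B.2(a) gives
$$|a_{r,i}^t-a_{r,i}^0-j_ry_i\rho_{r,i}^t|\le\chi\bar\rho_r^t.\tag{10}$$
Let $\bar T$ be the first time at which $t=2T_*$ or $\max_r|\gamma_r^t|>2\gamma_*$. Steps 1–4 concern times up to $\bar T$. Step 5 shows that $\bar T=2T_*$.

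**Step 1: the coefficients are bounded.** We show by induction that, for $t\le\bar T$,
$$\bar\rho_r^t\le D,\qquad\text{and}\qquad \rho_{r,i}^t\le a_*+\chi\bar\rho_r^t\ \text{ if }j_r\ne y_i.\tag{11}$$
Suppose that this holds up to some $t<\bar T$. Then $a_*+\chi\bar\rho_r^t\le2\theta^2$.

If $j_r\ne y_i$, then (10) bounds the next increment of $\rho_{r,i}$ by $(a_*+\chi\bar\rho_r^t-\rho_{r,i}^t)_+$. This preserves the second bound in (11). Such filters also have $a_{r,i}^t\le2\theta^2$, so together they lower the margin of sample $i$ by at most $1$. In particular,
$$y_if(W^{(t)},x_i)\ge-1.\tag{12}$$

Now suppose that $\rho=\rho_{r,i}^t\ge\theta$. Then $j_r=y_i$, and
$$\rho/2\le a_{r,i}^t\le2\rho,\qquad g_i^t\le e^{1-(\rho/2)^q/m},\qquad \omega_i^t\rho^p\le Chm^{p/q}\le2^{-q}.\tag{13}$$
So the increment is at most $\rho/2$. If instead $\rho<\theta$, the increment is at most $1$. A coefficient is therefore at most $D/2$ when it first exceeds $D/4$. By (13), its later increments sum to at most
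$$2h\bar T(2D)^{q-1}\exp(1-C_1d/8^q).$$
Since $\nu\ge\sigma_0e^{-C\Phi}\ge\sigma_0^2\ge e^{-2d}$, we have $h\bar T\le e^{Cd}$. The sum is thus at most $D/2$ for large $C_1$, which closes the induction.

**Step 2: the weights before and after a sample is fitted.** Let $t_i$ be the first $t\le\bar T$ with $\max_r\rho_{r,i}^t\ge\theta$, and let $t_i=\infty$ if there is none. We call sample $i$ *fitted* from time $t_i$ onward.

For $t<\min\{t_i,\bar T\}$, we have $|a_{r,i}^t|\le2\theta$ for all $r$, and hence $|f(W^{(t)},x_i)|\le\theta$. Since $\|\xi_i\|^2=d(1\pm\theta)$, at these times
$$\omega_i^t=\tfrac h2(1\pm3\theta).\tag{14}$$
If $t_i<\infty$, apply Lemma B.1(ii) to the coefficient that reaches $\theta$, using (13). Including the single step before $t_i$, we get
$$\sum_{t_i-1\le t<\bar T}\omega_i^t\le C\theta^{-p}.\tag{15}$$

**Step 3: the exit time of a filter.** Let $\psi_r^t=\max\{\rho_{r,i}^t:t<t_i\}$, where the maximum of an empty set is zero. Let $\hat t_r$ be the first $t\le\bar T$ with $\psi_r^t\ge A$, and let $\hat t_r=\infty$ if there is none. We say that filter $r$ *exits* if $\hat t_r<\infty$. We claim that
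$$\bar\rho_r^t\le2A\qquad\text{for }t\le\min\{\hat t_r,\bar T\}.\tag{16}$$
Suppose that this holds before time $t\ge1$. Then all earlier responses $a_{r,i}$ are at most $3A$. At time $\min\{t,t_i\}-1$, the coefficient $\rho_{r,i}$ is below $A$. By (15) and $\omega_i\le1$, its remaining increments up to time $t$ sum to at most $C\theta^{-p}(3A)^{p+1}\le C\theta^pA\le A$. This proves (16).

Put $\varrho=2\chi A\le2\theta\zeta\nu$. For a sample with $y_i=j_r$, define
$$x_t^\pm=a_{r,i}^0\pm\varrho+\rho_{r,i}^t.$$
By (10), we have $x_t^-\le a_{r,i}^t\le x_t^+\le3A$ throughout the range of (16).

Suppose now that $r$ exits, and let $i$ attain the maximum defining $\psi_r^{\hat t_r}$. By (11) and (16), $y_i=j_r$. Write $a=a_{r,i}^0$ and $J=\sum_{t<\hat t_r}\omega_i^t$. We have $a+\varrho>0$, since otherwise $\rho_{r,i}$ would have stayed at zero. Lemma B.1(i), applied to $x_t^+$, gives
$$(a+\varrho)^{-p}\le A^{-p}+pJ\le2^p\theta\,(a+\varrho)^{-p}+pJ,$$
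where we used $a+\varrho\le2a_*$.

Since $J\le4hT_*\le C(\zeta\nu)^{-p}$, it follows that $a+\varrho\ge c\zeta\nu$. Hence $\varrho\le C\theta a$, and $x_t^->0$. Lemma B.1(ii) applies to $x_t^-$ with $\vartheta=\theta$, and gives $pJ\le(1+\theta)^{p+1}(a-\varrho)^{-p}$. Combining the two bounds with (14), we obtain
$$h\hat t_r=\frac2p\,(a_{r,i}^0)^{-p}(1\pm C\theta).\tag{17}$$

**Step 4: at most $n+1$ filters exit.** Let $\Delta=\lceil C_2A^{-p}/h\rceil$, where $C_2$ is large and depends only on $q$. Since $A^{-p}=\theta a_*^{-p}$, equation (17) gives $\Delta\le C\theta\hat t_r$ for every exiting filter. We claim that
$$[\hat t_r,\hat t_r+\Delta]\ \text{ contains one of }\ t_1,\dots,t_n,\bar T.\tag{18}$$

Suppose not. Then the interval ends before $\bar T$, and the set of unfitted samples is constant on it. So $\psi^t=\psi_r^t$ is nondecreasing there, with values in $[A,\theta)$.

We first check that $\chi\bar\rho_r^t\le\psi^t/4$ on this interval. When $\psi^t\ge4\theta^2$, this follows from $\chi D\le\theta^2$. As long as $\psi^t<4\theta^2$, the stronger bound $\bar\rho_r^t\le3\psi^t$ holds by induction. Indeed, the induction hypothesis bounds the earlier responses of filter $r$ in the interval by $4\psi^t$. By (15) and (16), each fitted sample then has coefficient at most
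$$2A+C\theta^{-p}(4\psi^t)^{p+1}\le2A+C\theta^p\psi^t\le3\psi^t.$$
Each unfitted sample has coefficient at most $\psi^t$ by definition.

By (11), the sample attaining $\psi^t$ therefore has label $j_r$. By (10), its response is at least $\psi^t/2$. Equation (14) gives
$$\psi^{t+1}\ge\psi^t+2^{-q-1}h(\psi^t)^{p+1}.$$
Lemma B.1(ii) now implies $h\Delta\le CA^{-p}$, with $C$ independent of $C_2$. This is a contradiction for large $C_2$, which proves (18).

If the intervals of two distinct exiting filters shared a point, their exit times would have ratio $1\pm C\theta$. By (17), the corresponding initial responses would also have ratio $1\pm C\theta$. For small $c_1$, this contradicts Lemma B.3(b). The intervals are therefore disjoint, and (18) shows that there are at most $n+1$ of them.

**Step 5: the signal is not learned.** Fix a regular sample $i$. By Lemma B.3(a) and Step 4, some filter with $j_r=y_i$ and $a_{r,i}^0\ge\nu_i/2$ never exits. For this filter, $x_0^-\ge\nu_i/4$, and (16) holds up to $\bar T$. Lemma B.1(ii) gives
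$$\sum_{t<\bar T}\omega_i^t\le\frac{2\cdot8^p}p\,\nu_i^{-p}.\tag{19}$$
For an irregular sample, the same sum is at most $4hT_*\le C(\zeta\nu)^{-p}$. By (5) and Lemma B.3(c),
$$|\gamma_r^{\bar T}-\gamma_r^0|\le2\,\mathrm{SNR}^2(2\gamma_*)^{p+1}\sum_i\sum_{t<\bar T}\omega_i^t\le C\gamma_*\,\iota^{1+p/2}\,n\,\mathrm{SNR}^2R^p\,\zeta^{-(p-1)_+}\le\frac{\gamma_*}2.\tag{20}$$
The last inequality uses the hypothesis of the theorem. Thus the signal never triggers the stopping rule, and $\bar T=2T_*$.

**Step 6: the training and test losses.** Every regular sample has $t_i\le T_*$. Otherwise (14) would give $\sum_{t<T_*}\omega_i^t\ge hT_*/4$, which contradicts (19). By (15) and (9), some $T\in[T_*,2T_*)$ therefore satisfies
$$\frac1n\sum_{i\text{ regular}}g_i^T\le\frac{C\theta^{-p}}{hT_*}\le C(\nu/\theta)^p\le\frac1{8d}.$$
For $z\ge-1$, we have $\ell(z)\le\min\{2,4g(z)\}$. By (12) and Lemma B.3(c),
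$$L_S(W^{(T)})\le\frac1{2d}+\frac\epsilon2\le\epsilon.$$

For all $t\le2T_*$, we have $|\gamma_r^t|\le2\theta^2$ and $\|Pw_r^t\|\le a_*+2nD/\sqrt d\le2\theta^2$. Hence $\mathbb E|f(W^{(t)},x)|\le0.01$ on a test point, and
$$L_{\mathcal D}(W^{(t)})\ge\log2-0.01>0.68.$$

Finally, suppose that $\epsilon\le1/n$. Then all samples are regular, so all are fitted by time $T_*$. Steps 1 and 2 used the horizon only through $h\bar T\le e^{Cd}$. They remain valid when $2T_*$ is replaced by $2T_*+\lceil e^d/\eta\rceil$ in the definition of $\bar T$. By (15), the additional weights $\omega_i^t$ sum to at most $Cn\theta^{-p}\le n\nu^{-p}$. As in (20), each $\gamma_r$ moves by at most another $\gamma_*/2$. The signal again does not trigger the stopping rule, and the test loss bound holds over the longer horizon. ∎
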